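# HOW MUCH DO APPROXIMATE OBSERVATION PROBABILITIES COST IN NETWORK ENHANCED MATRIX COMPLETION?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Shen, and Jiang (2023) estimate the effect of the latent network positions of $n$ users on each product's ratings with error $n^{-1/2}\theta^{-1}$, up to logarithms, when the observation probabilities exceed $\theta$ and are known to root-$n$ accuracy. We show that this rate is optimal for a single product. For the mean squared error over products, we find the minimax rate up to a logarithmic factor. We assume a dense network, independent entries, a bounded mean matrix with a fixed rank bound of at least two, and nonrandom working probabilities with polynomially small relative error. Under root-$n$ accuracy, with $\theta=n^{-s}$, $0<s<1/2$, and order $1/\theta$ products, the rate is $n^{-\kappa(s)}$, where $\kappa$ is piecewise linear with infinitely many pieces. This is polynomially faster than both the weighting bound and the doubly robust product bound. It equals the rate for known probabilities exactly when $s\le1/3$. We do not claim that the estimator attaining it is computationally efficient.

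**Key words and phrases:** Double robustness, matrix completion, minimax lower bound, missing data, moment matching, random dot product graph.

## 1. Introduction

Platforms want to know how the appeal of each product varies across their users. The available ratings are few and self-selected. For example, the five Yelp data sets of Wang, Shen, and Jiang (2023) average between 1.6 and 2.2 ratings per user. The usual correction for selection divides each rating by its probability of being observed, but this probability is known only approximately.

Mao, Chen, and Wong (2019) used such weights to fit a rating matrix as a covariate effect plus a low-rank remainder. The MCNet method of Wang, Shen, and Jiang (2023), hereafter WSJ, takes the covariates to be latent positions in a social network. With $n$ users and observation probabilities above $\theta$, known to within $O_p(n^{-1/2})$, their Theorem 3.1 bounds the error of each coefficient vector by $n^{-1/2}\theta^{-1}$, up to logarithms. They deduce the same bound for the root mean squared error over products. Exactly known probabilities would give $(n\theta)^{-1/2}$. We ask how much of this gap is unavoidable.

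Several methods address uncertain probabilities. Mao, Wong, and Chen (2018) and Ma and Chen (2019) estimated them under low-rank or nuclear norm assumptions. Wang et al. (2021) constructed model-free weights and proved minimax bounds for the whole matrix. For column means, Abadie et al. (2024) developed a doubly robust estimator, whose bias is bounded by the product of the errors in the probabilities and in the completed matrix. Product rates are optimal when no structure is assumed (Jin and Syrgkanis (2024)). However, with a bounded number of ratings per user, the matrix cannot be completed consistently, so the product bound gains nothing over weighting.

Population quantities may remain estimable in this regime. Cao, Liang, and Valiant (2023) and Zhang et al. (2026) estimated second moments of the columns under uniform sampling. Lei and Ross (2023) estimated column means under general selection, with a fixed number of columns and enough observed entries for every unit. In our setting, the number of columns grows, and many users may have no ratings at all.

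This article makes three contributions, under the conditions of Section 3. (1) We prove a lower bound containing two infinite families of terms, whose examples can be chosen to satisfy the conditions of WSJ. (2) For a fixed rank and nonrandom working probabilities with polynomially small relative error, we match it up to logarithms, without incoherence or singular value conditions on the rating matrix. (3) When the number of products is of order $1/\theta$, we show that root-$n$ accuracy is necessary for the known-probability rate, and is sufficient exactly when $\theta\gtrsim n^{-1/3}$, again up to logarithms. To our knowledge, these rates are new.

The proofs draw on established ideas. The lower bound uses moment matching (Cai and Low (2011); Wu and Yang (2016)). The upper bound uses higher-order bias correction in the spirit of Robins et al. (2008) and Bonhomme, Jochmans, and Weidner (2024), barycentric spanners (Awerbuch and Kleinberg (2008)), Maurey's sampling argument (Pisier (1981)), and chaining of robust mean estimators (Bartl and Mendelson (2025)).

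Section 2 gives the model and the estimator, and Section 3 states the bounds. Section 4 evaluates them when ratings are scarce, and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Notation

There are $n$ users and $p$ products ($n_1$ and $n_2$ in WSJ), and $\ell=\log(n+p)$. For a matrix $A$, we write $A_i$ for row $i$ and $A_{\cdot j}$ for column $j$. The operator, Frobenius, and entrywise maximum norms are $\|A\|_2$, $\|A\|_F$, and $\|A\|_{\max}$. For vectors, $v\cdot w$ is the inner product and $v\circ w$ is the entrywise product. The positive constants $c$ and $C$ may change between occurrences.

### 2.2 The Model

The network $M$ is a random dot product graph with latent positions $X\in\mathbb R^{n\times d}$. That is, users $i<i'$ are joined independently with probability $X_i\cdot X_{i'}$. The ratings satisfy
$$
Y_{ij}=A_{ij}+\xi_{ij},\qquad A=X\beta+B,\qquad X^{\mathrm T}B=0.
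$$
We observe $M$, the indicators $W_{ij}\sim\mathrm{Bernoulli}(\theta_{ij})$, and the products $W_{ij}Y_{ij}$. In place of the unknown $\theta_{ij}$, we are given working probabilities $\pi_{ij}$ with
$$
\theta\le\pi_{ij}\le1,\qquad |\theta_{ij}-\pi_{ij}|\le\varepsilon\pi_{ij}. \tag{2.1}
$$
Root-$n$ accuracy corresponds to $\varepsilon=n^{-1/2}/\theta$.

Let $\widetilde X\in\mathbb R^{n\times d}$ be the spectral embedding formed from the $d$ largest eigenvalues of $M$, with negative ones replaced by zero. Let $\widehat X$ be obtained by projecting its rows onto the unit ball, and let the orthogonal matrix $O$ minimize $\|\widehat X-XO\|_F$. As in WSJ, the target is $O^{\mathrm T}\beta$. The loss is
$$
\mathcal L(\widehat\beta)=p^{-1}\|\widehat\beta-O^{\mathrm T}\beta\|_F^2 .
$$

### 2.3 Estimation

Because $\beta=(X^{\mathrm T}X)^{-1}X^{\mathrm T}A$, the main task is to estimate the column means of a bounded matrix $A$ of rank at most $q$. We describe this task first.

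Retain each observed rating independently with probability $\theta/\pi_{ij}$, and let $W$ now denote the retained indicators. Then $EW_{ij}=\theta(1-e_{ij})$, with $|e_{ij}|\le\varepsilon$. Put
$$
Z_{ij}=1-W_{ij}/\theta,\qquad S_{ij}=W_{ij}Y_{ij}/\theta .
$$
These have means $e_{ij}$ and $b_{ij}=(1-e_{ij})A_{ij}$. Call a pair $(A,e)$ *admissible* if $\operatorname{rank}A\le q$, $\|A\|_{\max}\le1$, and $\|e\|_{\max}\le\varepsilon$.

Let $\mathcal V_{L,k}$ consist of the tuples $v=(v_0,\ldots,v_L)$ of vectors in $\mathbb R^p$ with disjoint supports of size at most $k$, whose entries are multiples of $1/(kn)$ in $[-1/k,1/k]$. Define
$$
f_i(v)=(v_0\cdot S_i)\prod_{h=1}^L(v_h\cdot Z_i),\qquad
F_{A,e}(v)=\frac1n\sum_{i=1}^n(v_0\cdot b_i)\prod_{h=1}^L(v_h\cdot e_i).
$$
With independent entries, disjointness gives $F_{A,e}(v)=n^{-1}\sum_iEf_i(v)$. Lemma 3.1 supplies estimates $\widehat F(v)$, tolerances $\tau_{L,k}$, and an integer $K$. We select any admissible $(A',e')$ such that
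$$
|F_{A',e'}(v)-\widehat F(v)|\le\tau_{L,k}\quad\text{for all }v\in\mathcal V_{L,k},\ 0\le L<K,\ 1\le k\le k_0=\lfloor1/\theta\rfloor . \tag{2.2}
$$
We report the column means of $A'$, or zero if no such pair exists.

**Algorithm 1.**

1. Compute $\widehat X$. Form $\widehat\Sigma$ from $\widehat X^{\mathrm T}\widehat X/n$ by raising all eigenvalues below $c_0$ to $c_0$, where $c_0$ is given in (A1) below.
2. For $l=1,\ldots,d$, apply (2.2) to the ratings $\widehat X_{il}Y_{ij}$, with $q=d+r$, where $r$ bounds the rank of $B$. Store the result as row $l$ of $\widehat\Gamma$.
3. Return $\widehat\beta=\widehat\Sigma^{-1}\widehat\Gamma$.

## 3. Main Results

We work under the following conditions.

**(A1)** $X$ is nonrandom, all entries of $XX^{\mathrm T}$ lie in $[0,1]$, and $X^{\mathrm T}X/n\succeq c_0I$ for a constant $c_0>0$.

**(A2)** $\|A\|_{\max}\le1$ and $\operatorname{rank}B\le r$.

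**(A3)** The network, the $W_{ij}$, and the $\xi_{ij}$ are mutually independent, with $E\xi_{ij}=0$ and $E\xi_{ij}^2\le1$.

**(A4)** The $\pi_{ij}$ are nonrandom and satisfy (2.1), with $\theta\le1/2$ and $0<\varepsilon\le1/4$. Moreover, $N=n\theta\ge1$ and $m=p\theta\ge1$.

When $\pi_{ij}\equiv\theta$, each product receives about $N$ ratings and each user gives about $m$. Define
$$
\Phi_L=\left(\frac{\varepsilon^{2L^2}}{n}\right)^{1/(L+1)},\qquad
\Psi_L=\left(\frac{\varepsilon^{4L^2}}{N^{L+1}}\right)^{1/(2L+1)},
$$
$$
\mathcal R=\frac1N+\frac{\varepsilon^2}{p}+\frac1m\sup_{L\ge1}(\Phi_L+\Psi_L). \tag{3.1}
$$

**Theorem 3.1.** *Let $r\ge2$, let $\pi_{ij}\equiv\theta$, and fix any $X$ satisfying (A1). There is $c>0$, depending only on $c_0$, such that every estimator $\widehat\beta$, even one that knows $X$, satisfies*
$$
\sup E\mathcal L(\widehat\beta)\ge c\left(\frac1N+\frac{\varepsilon^2}{p}\right)+c^L\,\frac{\Phi_L+\Psi_L}{m}\qquad\text{for every }L\ge1, \tag{3.2}
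$$
$$
\sup\Pr\left\{\|\widehat\beta_{\cdot j}-O^{\mathrm T}\beta_{\cdot j}\|_2\ge c(N^{-1/2}+\varepsilon)\right\}\ge\frac14\qquad\text{for every }j. \tag{3.3}
$$
*The suprema are over models satisfying (A2)–(A4), and may be restricted to those with $|Y_{ij}|\le1$.*

The term $\Phi_L$ comes from a group of products that share one hidden bias. The term $\Psi_L$ comes from a weaker bias whose sign varies between products. In both cases, the group is small enough that few users rate $L+1$ of its members.

The upper bound rests on two lemmas. For these and for Theorem 3.2, fix $\gamma>0$ and put
$$
K=\lceil1/(2\gamma)\rceil,\qquad \Xi=N^{-1}+\sup_{L\ge1}(\Phi_L+\Psi_L).
$$

**Lemma 3.1.** *Assume (A3) and (A4). There are estimates $\widehat F(v)$ and a constant $C_*=C_*(K)$ such that, if the true pair $(A,e)$ is admissible, it satisfies (2.2) with probability at least $1-1/n$, where*
$$
\tau_{L,k}^2=\begin{cases}C_*\ell/N,&L=0\text{ or }k=k_0,\\ C_*\ell^3\,\Xi/(k\theta),&\text{otherwise.}\end{cases}
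$$

**Lemma 3.2.** *Let $(A,e)$ and $(A',e')$ be admissible. Let $\Delta$ be the difference of the column means of $A$ and $A'$, with ordered absolute values $|\Delta|_{(1)}\ge\cdots\ge|\Delta|_{(p)}$. Put $J=2qK+1$, and let $Jk\le p$. If $|F_{A,e}-F_{A',e'}|\le\tau$ on $\mathcal V_{L,k}$ for all $0\le L<K$, then*
$$
|\Delta|_{(Jk)}\le C(q,K)\,(\tau+\varepsilon^K+n^{-1}).
$$

Lemma 3.2 is the only place where low rank is needed. Among any collection of badly estimated products, low rank lets some products correct the others.

**Theorem 3.2.** *Assume (A1)–(A4) and $\varepsilon\le n^{-\gamma}$. There is $C=C(d,r,c_0,\gamma)$ such that Algorithm 1, run with $d,r,c_0,\gamma,\theta,\varepsilon$ known, satisfies*
$$
E\mathcal L(\widehat\beta)\le C\ell^4\mathcal R,\qquad
\max_jE\|\widehat\beta_{\cdot j}-O^{\mathrm T}\beta_{\cdot j}\|_2^2\le C\left(\frac{\ell}{N}+\varepsilon^2\right).
$$
*Consequently, for $r\ge2$, the minimax risk for $\mathcal L$ lies between $c\mathcal R$ and $C\ell^4\mathcal R$, where $c=c(c_0,\gamma)$.*

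**Remark 1.** Take $\varepsilon=n^{-1/2}/\theta\le1/4$, and let $X$ have distinct rows and satisfy Condition (C5) of WSJ. The examples behind Theorem 3.1 then satisfy their Conditions (C1)–(C5), with $\theta_L=3\theta/4$ and $\widehat\theta_{ij}=\theta$. Indeed, the ratings and coefficients are bounded, and any array $\theta_{ij}$ is a function of $(X_i,j)$. Thus (3.3) shows that the factor $\theta_L^{-1}$ in their Theorem 3.1 cannot be improved under those conditions. The examples are excluded if one also assumes that their logistic model for $\theta_{ij}$ holds exactly.

Theorem 3.2 differs from their setting in three ways. It fixes the rank, it bounds the entries by a constant, and it does not cover working probabilities fitted to the same indicators $W$.

**Remark 2.** Theorem 3.1 does not require $\varepsilon\le n^{-\gamma}$. For fixed $\varepsilon$, the choice $L=\lceil\sqrt{\log n}\rceil$ gives the lower bound $m^{-1}\exp(-C\sqrt{\log n})$. Thus, for bounded $m$, knowing all probabilities to within one percent permits no polynomial rate.

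## 4. The Rate When Ratings Are Scarce

Throughout this section, $d$, $c_0$, and $r\ge2$ are fixed, and $m\ge1$ is bounded.

### 4.1 The Rate under Root-$n$ Accuracy

**Corollary 4.1.** *Let $\theta=n^{-s}$ for a fixed $s\in(0,1/2)$, and let $\varepsilon=n^{-1/2}/\theta$. For large $n$, the minimax risk under (A1)–(A4) lies between $cn^{-\kappa(s)}$ and $Cn^{-\kappa(s)}\log^4n$, where*
$$
\kappa(s)=\begin{cases}
1-s,&0<s\le1/3,\\[2pt]
4/3-2s,&1/3\le s\le7/15,\\[2pt]
\displaystyle\min_{L\ge3}\frac{1+L^2(1-2s)}{L+1},&7/15\le s<1/2.
\end{cases}
$$
*The minimizer changes from $L$ to $L+1$ at $1-2s=1/(L^2+3L+1)$, for every $L\ge3$.*

| $s$ | $1/4$ | $1/3$ | $2/5$ | $7/15$ | $0.49$ |
|---|---|---|---|---|---|
| WSJ bound, $1-2s$ | 0.500 | 0.333 | 0.200 | 0.067 | 0.020 |
| Minimax, $\kappa(s)$ | 0.750 | 0.667 | 0.533 | 0.400 | 0.246 |
| Known probabilities, $1-s$ | 0.750 | 0.667 | 0.600 | 0.533 | 0.510 |

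Table 1: Exponents of the mean squared error. Larger is better.

A doubly robust product bound also has exponent $1-2s$ here. When $\pi_{ij}\equiv\theta$, a constant fraction of users rate nothing, so the worst-case error of any completed matrix stays bounded away from zero. The squared product is then of order $\varepsilon^2$. Low rank therefore yields a polynomial gain even though the matrix itself cannot be recovered. The gain uses independence across products, which Abadie et al. (2024) do not require for their general bound. By (3.3), it is unavailable for a prespecified product.

### 4.2 The Accuracy Needed for the Known-Probability Rate

**Corollary 4.2.** *Under (A4) with bounded $m$, we have $\mathcal R=O(1/N)$ if and only if*
$$
\varepsilon\theta=O\big(\min\{n^{-1/2},\ \theta^{3/4}n^{-1/4}\}\big).
$$

When $\pi_{ij}\equiv\theta$, the left side is the absolute accuracy of the working probabilities. Root-$n$ accuracy is thus necessary, and it suffices exactly when $\theta\gtrsim n^{-1/3}$.

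## 5. Conclusion

The coefficient bound of WSJ is sharp for one product, up to logarithms. For a fixed rank bound of at least two and nonrandom working probabilities of polynomial accuracy, the average over products can be improved to (3.1), and no further, again up to logarithms. Our estimator searches over exponentially many constraints. Whether a polynomial-time method attains (3.1), and whether the logarithms can be removed, are left open.

## Supplementary Material

### S1. Proof of Theorem 3.1

All constants in this section are independent of $L$. We use the following consequence of Pinsker's inequality. If $P_+$ and $P_-$ each have chi-squared divergence at most $1/(8n)$ from a law $P_0$, then samples of size at most $n$ from $P_+$ and $P_-$ are within total variation $1/2$.

**Reduction to column means.** Let $x$ be the first column of $X$, and put $a_0=(c_0/2)^{1/2}$. Since $|x_i|\le1$ and $\sum_ix_i^2\ge c_0n$, there are $n'\ge c_0n/2$ users with $|x_i|\ge a_0$.

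For these users, take ratings $\bar Y_{ij}\in\{-1,1\}$ whose mean matrix $(a_{ij})$ has rank at most two. Set $Y_{ij}=a_0\bar Y_{ij}/x_i$ and $\theta_{ij}=\theta\rho_{ij}$, where $|\rho_{ij}-1|\le\varepsilon$. For all other users, set $Y_{ij}=0$ and $\theta_{ij}=\theta$. Conditions (A2)–(A4) hold, and
$$
\mu_j:=\frac1{n'}\sum_ia_{ij}=\frac{x^{\mathrm T}X\beta_{\cdot j}}{a_0n'}
$$
is a $C$-Lipschitz function of $\beta_{\cdot j}$. With $X$ fixed, $O\widehat\beta$ is an estimator of $\beta$, and $M$ is ancillary. It therefore suffices to prove the bounds for estimating $\mu$ from $V_{ij}=W_{ij}\bar Y_{ij}$, whose law is given by
$$
\Pr(V_{ij}=\pm1)=\theta(\rho_{ij}\pm\rho_{ij}a_{ij})/2. \tag{S.1}
$$
Columns not specified below have $a_{ij}=0$ and $\rho_{ij}=1$.

**The term $1/N$.** Take $\rho_{ij}=1$ and $a_{ij}=h\omega_j$, with $\omega\in\{-1,1\}^p$ and $h^2=1/(8N)$. For one user, the chi-squared divergence from the law with $\omega_j$ replaced by zero is $\theta h^2=1/(8n)$. Assouad's lemma (Tsybakov (2009)) gives average risk at least $c/N$. The two-point argument gives an error of at least $h$ in column $j$, with probability at least $1/4$.

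From now on, the rows $(a_i,\rho_i)$ are drawn independently from a prior. Since $E(\mu_j-Ea_{1j})^2\le1/n'\le C/N$, the bound just proved allows us to replace $\mu$ by its prior mean in (3.2), at the cost of a constant factor.

**The term $\varepsilon^2/p$.** Let $u$ be a uniform sign. In column $j$, take $\rho=1\pm\varepsilon u$ and $a=u/(2\rho)$. By (S.1), the two choices give the same law of the data, while $Ea=\mp\varepsilon/\{2(1-\varepsilon^2)\}$. Under one choice, any estimator misses $Ea$ by at least $\varepsilon/2$ with probability at least $1/2$.

If $\varepsilon^2\ge64/n'$, Chebyshev's inequality shows that it misses $\mu_j$ by at least $\varepsilon/4$ with probability at least $1/4$. Otherwise, $\varepsilon^2\le C/N$, and the preceding construction applies. This proves (3.3), and hence the term $\varepsilon^2/p$ in (3.2).

**A hidden sign.** Let $T\sim\mathrm{Binomial}(L,1/2)$ be independent of $u$, and put $\eta=u(-1)^T$. Let $\lambda=k\theta\le1$, so that $k\le p$. For $0\le\sigma\le\varepsilon/2$ and $\omega\in\{-1,1\}^k$, define one row by
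$$
\rho_j=1+\frac{\varepsilon T}{2L}+\omega_j\sigma\eta,\qquad a_j=\frac{u}{2\rho_j},\qquad j\le k. \tag{S.2}
$$
Then $|\rho_j-1|\le\varepsilon$ and $|a_j|\le1$. The resulting mean matrix has at most two distinct nonzero columns.

**Lemma S1.** *The observed row $V=(V_1,\ldots,V_k)$ satisfies*
$$
E\{E(\eta\mid V)^2\}\le C^L(\lambda^{L+1}\varepsilon^{2L}+\lambda\sigma^2).
$$

*Proof.* Let $Q=\bigotimes_jQ_j$ be the law of $V$ given $(u,T)=(1,0)$. Then $Q_j(\pm1)\ge3\theta/16$ and $Q_j(0)\ge7/16$. Given $(u,T)$, the density of $V_j$ with respect to $Q_j$ is $1+g_j$, where
$$
g_j=\frac{\varepsilon T}{2L}\,\phi_j+\omega_j\sigma(\eta-1)\,\phi_j+\frac{u-1}{2}\,\psi_j .
$$
At the points $(1,-1,0)$, the function $Q_j\phi_j$ equals $\theta(1/2,1/2,-1)$, and $Q_j\psi_j$ equals $\theta(1/2,-1/2,0)$. Under $Q_j$, both $\phi_j$ and $\psi_j$ have mean zero and second moment at most $4\theta$.

The marginal density of $V$ with respect to $Q$ is at least $\Pr(u=1,T=0)=2^{-L-1}$. Hence
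$$
E\{E(\eta\mid V)^2\}\le2^{L+1}E_Q\Big(\sum_{I\subseteq\{1,\ldots,k\}}G_I\Big)^2,\qquad G_I=E_{u,T}\Big(\eta\prod_{j\in I}g_j\Big).
$$
The $G_I$ are orthogonal under $Q$, and $G_\emptyset=0$. For $|I|=l$, expand $G_I$ into $3^l$ terms. Each is a function of $L^2(Q)$ norm at most $(4\theta)^{l/2}$, multiplied by
$$
\pm E\left[\eta\Big(\frac{\varepsilon T}{2L}\Big)^{i_1}\{\sigma(\eta-1)\}^{i_2}\Big(\frac{u-1}2\Big)^{i_3}\right],\qquad i_1+i_2+i_3=l.
$$

If $i_2\ge1$, this coefficient is at most $2\sigma$ in absolute value. If $i_2=0$, it factors over $T$ and $u$. It then vanishes unless $i_1\ge L$ and $i_3\ge1$, because $E\{(-1)^TT^i\}=0$ for $i<L$ and $Eu=0$. In the remaining case, $l>L$ and the coefficient is at most $\varepsilon^L$ in absolute value. Therefore,
$$
\sum_IE_QG_I^2\le\sum_{l\ge1}\frac{(36\lambda)^l}{l!}\big(4\sigma^2+\varepsilon^{2L}1_{\{l>L\}}\big)\le e^{36}(4\lambda\sigma^2+\lambda^{L+1}\varepsilon^{2L}).\qquad\square
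$$

Although $\eta$ is nearly invisible, it affects the column means. For $f(x)=1/x$ and for $f(x)=1/(x^2-\sigma^2)=\sum_{i\ge0}\sigma^{2i}x^{-2i-2}$, we have $(-1)^Lf^{(L)}(x)\ge L!\,x^{-L-2}$ on $[1,9/8]$. The mean value theorem for finite differences and $L!\ge(L/e)^L$ give
$$
E\Big\{(-1)^Tf\Big(1+\frac{\varepsilon T}{2L}\Big)\Big\}\ge\Big(\frac{\varepsilon}{4L}\Big)^LL!\Big(\frac89\Big)^{L+2}\ge(c\varepsilon)^L. \tag{S.3}
$$

**The term $\Phi_L/m$.** Put $\lambda_*=(n\varepsilon^{2L})^{-1/(L+1)}$, so that
$$
\Phi_L=\lambda_*\varepsilon^{2L}=1/(n\lambda_*^L).
$$
If $\lambda_*>1$, then $\Phi_L/m\le1/N$. Otherwise, take $k=\lfloor c_1\lambda_*/\theta\rfloor$ for a small absolute constant $c_1$. If $k=0$, then $\Phi_L/m\le\varepsilon^2/(c_1p)$. Both cases are already covered, so assume $k\ge1$.

Use (S.2) with $\sigma=0$, and tilt the law of $(u,T)$ by the density $1\pm\eta/2$. The law of $V$ then has density $1\pm E(\eta\mid V)/2$ with respect to its untilted law. By Lemma S1, the chi-squared divergence is at most $C^Lc_1^{L+1}/n\le1/(8n)$.

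In each of the $k$ columns, the two prior means differ by $E(\eta a_j)\ge(c\varepsilon)^L/2$, by (S.3). The two-point argument gives average risk at least $c(k/p)(c\varepsilon)^{2L}\ge c^L\Phi_L/m$.

**The term $\Psi_L/m$.** Now put $\lambda_*=(N\varepsilon^{4L})^{-1/(2L+1)}$, so that
$$
\Psi_L=\lambda_*^{L+1}\varepsilon^{4L}=1/(N\lambda_*^L).
$$
As before, we may assume $\lambda_*\le1$ and $k=\lfloor\lambda_*/\theta\rfloor\ge1$. Use (S.2) without tilting, with $\sigma^2=c_2^L\lambda_*^L\varepsilon^{2L}$ for a small absolute constant $c_2\le1/4$.

The mean $Ea_j$ depends on $\omega$ only through $\omega_j$. Its two values differ by
$$
\sigma E\frac{(-1)^T}{\{1+\varepsilon T/(2L)\}^2-\sigma^2}\ge\sigma(c\varepsilon)^L .
$$

Replacing $\omega_j$ by zero leaves the law of the other coordinates $V_{-j}$ unchanged. Given $V_{-j}$, it changes each probability of $V_j$ by at most $\theta\sigma|E(\eta\mid V_{-j})|$, and each of the new probabilities is at least $\theta/4$. By Jensen's inequality and Lemma S1, $n$ times the chi-squared divergence is at most
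$$
C^LN\sigma^2(\lambda_*^{L+1}\varepsilon^{2L}+\lambda_*\sigma^2)=C^L(c_2^L+c_2^{2L})\le1/8 .
$$
Assouad's lemma gives average risk at least $c(k/p)\sigma^2(c\varepsilon)^{2L}\ge c^L\Psi_L/m$. Averaging the four lower bounds proves (3.2). $\square$

### S2. Proof of Lemma 3.1

Constants in this section depend only on $K$.

**Clipped means.** Let $\zeta_1,\ldots,\zeta_n$ be independent, with $E\zeta_i^2\le\nu$. Clip them at $\pm(n\nu/H)^{1/2}$ and average. With probability at least $1-2e^{-H}$, the result is within
$$
4(\nu H/n)^{1/2} \tag{S.4}
$$
of $n^{-1}\sum_iE\zeta_i$. Indeed, the bias is at most $(\nu H/n)^{1/2}$, and Bernstein's inequality bounds the deviation by $(\sqrt2+4/3)(\nu H/n)^{1/2}$.

We apply (S.4) to at most $Cn\ell$ finite families of means. Each time, $H$ exceeds the logarithm of the family size by a large multiple of $\ell$. The total failure probability is then at most $1/n$.

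Fix $L<K$ and $k\le k_0$, and put $\lambda=k\theta\le1$. We have $\log|\mathcal V_{L,k}|\le Ck\ell$. Each $v_h$ has $\|v_h\|_1\le1$ and $\|v_h\|_2^2\le1/k$. Also, $\operatorname{Var}Z_{ij}\le2/\theta$ and $\operatorname{Var}S_{ij}\le3/\theta$. The factors of $f_i(v)$ are independent, so
$$
Ef_i(v)^2\le(5/\lambda)^{L+1}. \tag{S.5}
$$
Clipped means with $H=Ck\ell$ therefore have squared error at most $C\ell/(N\lambda^L)$, uniformly in $v$. This settles $L=0$. It also settles $k=k_0$, where $\lambda\ge1/2$. For the other cases, we learn a metric from half of the users and chain on the other half.

**The metric.** Put $T_i^0=S_i/2$ and $T_i^h=Z_i/\varepsilon$ for $h\ge1$. Their means $t_i^h$ lie in $[-1,1]^p$. Define the pseudometric
$$
D(v,v')^2=\frac1n\sum_{i=1}^n\sum_{h=0}^L\{(v_h-v_h')\cdot t_i^h\}^2 .
$$
Changing one factor at a time and using the Cauchy–Schwarz inequality gives
$$
\frac1n\sum_i|Ef_i(v)-Ef_i(v')|\le C\varepsilon^LD(v,v'),\qquad |Ef_i(v)|\le2\varepsilon^L. \tag{S.6}
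$$

For $0<x\le1$, a subset of $\mathcal V_{L,k}$ with pairwise distances greater than $x$ has at most $\exp(C\ell/x^2)$ elements. To see this, write each $v_h$ as the mean of a random vector that is zero or a signed coordinate vector. Replacing each $v_h$ by an average of $R$ independent copies gives expected squared distance at most $(L+1)/R$. Thus, for $R=\lceil4(L+1)/x^2\rceil$, the class is covered by $(2p+1)^{R(L+1)}$ balls of radius $x/2$.

**Estimating the metric.** Place each user in a set $I$ independently with probability $1/2$. For $w_h=v_h-v_h'$, let
$$
U_i=\sum_{h=0}^L\sum_{j\ne j'}w_{hj}w_{hj'}T_{ij}^hT_{ij'}^h .
$$
Since $\|w_h\|_2^2\le4/k$, the average of the $EU_i$ is within $C/k$ of $D(v,v')^2$.

For each $h$, the coordinates of $T_i^h$ are independent, $\|w_h\|_1\le2$, and
$$
\nu_h:=\sum_jw_{hj}^2\operatorname{Var}T_{ij}^h\le8/(\lambda\varepsilon^2).
$$
Expanding around the means bounds the second moment of the inner sum by $16+16\nu_h+2\nu_h^2$. Hence $EU_i^2\le C/(\lambda\varepsilon^2)^2$.

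Apply (S.4) to $2U_i1_{\{i\in I\}}$, with $H=Ck\ell$. This yields symmetric estimates $\widehat{D^2}$, zero on the diagonal, such that for all pairs,
$$
|\widehat{D^2}-D^2|\le x_*^2:=C_1\left\{\frac1k+\frac{\ell^{1/2}}{\varepsilon^2(N\lambda)^{1/2}}\right\},\qquad C_1\ge1. \tag{S.7}
$$

**Chaining.** Condition on $I$ and its users' data, and suppose that (S.7) holds. The other users retain their original independent laws. We estimate $F^\circ(v)=n^{-1}\sum_{i\notin I}Ef_i(v)$.

Let $x_g=2^{-g}$, for $g=0,\ldots,G$, be the dyadic scales in $[x_*,1]$. At each scale, choose a maximal subset $\mathcal N_g\subseteq\mathcal V_{L,k}$ whose distinct pairs satisfy $\widehat{D^2}>2x_g^2$. By (S.7), its points are more than $x_g$ apart, so $\log|\mathcal N_g|\le C\ell/x_g^2$. By maximality, we can choose for each $v$ a point $P_gv\in\mathcal N_g$ with $\widehat{D^2}(v,P_gv)\le2x_g^2$. Then $D(v,P_gv)^2\le3x_g^2$. Write
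$$
F^\circ(v)=F^\circ(P_0v)+\sum_{g=1}^G\{F^\circ(P_gv)-F^\circ(P_{g-1}v)\}+\{F^\circ(v)-F^\circ(P_Gv)\}.
$$
If $x_*>1$, there are no scales, and $F^\circ(v)$ itself serves as the last link. There are at most $C\ell$ links, because $x_*^2\ge1/p$.

Estimate each link by zero or by a clipped mean, whichever has the smaller bound under (S.4)–(S.6). For link $g$, take $H=C\ell/x_g^2$. Its squared error is at most
$$
C\ell\min\left\{x_g^2\varepsilon^{2L},\ \frac1{x_g^2n\lambda^{L+1}}\right\}\le\frac{C\ell\,\Phi_L}{\lambda}. \tag{S.8}
$$
Here we bounded the minimum by the geometric mean with weights $L/(L+1)$ and $1/(L+1)$, and used $x_g\le1$ and $L\ge1$.

For the last link, take $H=Ck\ell$. Its squared error is at most $C\min\{x_*^2\varepsilon^{2L},k\ell/(n\lambda^{L+1})\}$, which is at most
$$
C\ell\min\left\{\frac{\varepsilon^{2L}}k,\frac{k}{n\lambda^{L+1}}\right\}
+C\ell\min\left\{\frac{\varepsilon^{2L-2}}{(N\lambda)^{1/2}},\frac1{N\lambda^L}\right\}
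\le\frac{C\ell(\Phi_L+\Psi_{L-1})}{\lambda}.
$$
The first minimum is treated as in (S.8), with $1/k$ in place of $x_g^2$. For the second, use weights $(2L-2)/(2L-1)$ and $1/(2L-1)$, noting that $\Psi_0=1/N$.

Summing the links estimates $F^\circ$ uniformly, with squared error at most $C\ell^3\Xi/\lambda$. Repeat with $I$ and its complement exchanged, and add the two estimates to obtain $\widehat F$. $\square$

### S3. Proof of Lemma 3.2

Rounding entries toward zero to multiples of $1/(kn)$ changes each moment by at most $C/n$. Also, a vector with at most $2qk$ nonzero entries splits into $2q$ vectors with at most $k$ each. By multilinearity,
$$
|F_{A,e}(v)-F_{A',e'}(v)|\le C(\tau+1/n) \tag{S.9}
$$
whenever $L<K$ and the $v_h$ have disjoint supports of size at most $2qk$, with $\|v_h\|_\infty\le1/k$.

Stack $A$ on top of $A'$ to obtain a matrix of rank at most $2q$. Consider only the $Jk$ columns with the largest $|\Delta_j|$. From these, successively remove $Kk$ *layers*. Each layer consists of remaining columns that form a basis of the span of all remaining columns, and has maximal volume among such bases. By Cramer's rule, every column present at that stage is a combination of the layer with coefficients in $[-1,1]$.

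At least $k$ columns are never removed. If the remaining span is ever zero, then $|\Delta|_{(Jk)}=0$, so assume otherwise. Let $G_K$ be the union of the first $k$ layers, $G_{K-1}$ the union of the next $k$, and so on down to $G_1$. Let $G_0$ consist of $k$ columns that were never removed. Write $D_h$ for the last layer in $G_h$.

Let $a$ be any row of the stacked matrix, let $e$ be its associated row of errors, and put $b=a-e\circ a$. For $j\in G_{h-1}$ and $\alpha\in D_h$,
$$
a_j=\sum_{\alpha'\in D_h}Q_{j\alpha'}a_{\alpha'},\qquad a_\alpha=g_\alpha\cdot a .
$$
Here $|Q_{j\alpha'}|\le1$, and $g_\alpha$ is supported on $G_h$ with $\|g_\alpha\|_\infty\le1/k$. The second identity averages the representations of column $\alpha$ in the $k$ layers of $G_h$. None of the coefficients depends on the row.

Thus, for $w$ supported on $G_{h-1}$ with $\|w\|_\infty\le1/k$,
$$
w\cdot a=w\cdot b+\sum_{\alpha\in D_h}\{(w\circ Q_{\cdot\alpha})\cdot e\}\,(g_\alpha\cdot a). \tag{S.10}
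$$
Start from $w_j=k^{-1}\operatorname{sign}(\Delta_j)1_{\{j\in G_0\}}$, and apply (S.10) for $h=1,\ldots,K$, each time to the factor containing $a$. This writes $w\cdot a$ as a sum of at most $C$ products, plus a remainder.

Each product has one factor in $b$, supported on $G_L$, and $L<K$ factors in $e$, supported on $G_0,\ldots,G_{L-1}$. Its row average is therefore covered by (S.9). Each term of the remainder has $K$ factors in $e$ and one in $a$, with coefficient vectors of $\ell_1$ norm at most $2q$. Hence the remainder is at most $C\varepsilon^K$ in absolute value.

Average over the rows of $A$, average over those of $A'$, and subtract. We obtain
$$
|\Delta|_{(Jk)}\le\frac1k\sum_{j\in G_0}|\Delta_j|=w\cdot\Delta\le C(\tau+n^{-1}+\varepsilon^K).\qquad\square
$$

### S4. Proof of Theorem 3.2

**Column means.** On the event of Lemma 3.1, the true and selected pairs both satisfy (2.2). Their moments differ by at most $2\tau_{L,k}$. Taking $L=0$ and $k=1$ gives
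$$
|\Delta_j|\le2\varepsilon+2\tau_{0,1}\qquad\text{for every }j. \tag{S.11}
$$
Use (S.11) for the $J-1$ largest errors. For $j\ge J$, bound $|\Delta|_{(j)}$ by Lemma 3.2 with $k=\min(\lfloor j/J\rfloor,k_0)$. Since $\varepsilon^{2K}\le1/n$,
$$
\|\Delta\|_2^2\le C\varepsilon^2+\frac{Cp\ell}{N}+C\sum_{k<k_0}\frac{\ell^3\Xi}{k\theta}\le Cp\,\ell^4\mathcal R .
$$
Off that event, $|\Delta_j|\le2$, which adds at most $4/n$ to the risk of each column.

**The network.** The standard norm bound for symmetric matrices with independent bounded entries (Vershynin (2018), Corollary 4.4.8) gives $E\|M-XX^{\mathrm T}\|_2^2\le Cn$. By Weyl's inequality, $\|\widetilde X\widetilde X^{\mathrm T}-M\|_2\le\|M-XX^{\mathrm T}\|_2$. Since $\widetilde X\widetilde X^{\mathrm T}-XX^{\mathrm T}$ has rank at most $2d$, its expected squared Frobenius norm is at most $Cn$.

Lemma 5.4 of Tu et al. (2016) states that, for $n\times d$ matrices,
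$$
\min_{O'\text{ orthogonal}}\|\widetilde X-XO'\|_F^2\le\frac{\|\widetilde X\widetilde X^{\mathrm T}-XX^{\mathrm T}\|_F^2}{2(\sqrt2-1)\lambda_{\min}(X^{\mathrm T}X)} .
$$
Projecting the rows onto the unit ball cannot increase the left side. Thus $\delta=n^{-1/2}\|\widehat X-XO\|_F$ satisfies $E\delta^2\le C/n$.

Put $\Sigma=O^{\mathrm T}X^{\mathrm T}XO/n$ and $\Gamma=\widehat X^{\mathrm T}A/n$. Raising the eigenvalues to $c_0$ is the Frobenius projection onto a convex set containing $\Sigma$, so $\|\widehat\Sigma-\Sigma\|_F\le2\delta$. Because $X^{\mathrm T}B=0$, we also have $\|\Gamma_{\cdot j}-\Sigma O^{\mathrm T}\beta_{\cdot j}\|_2\le\delta$ and $\|\beta_{\cdot j}\|_2\le c_0^{-1/2}$. Therefore,
$$
\|\widehat\beta_{\cdot j}-O^{\mathrm T}\beta_{\cdot j}\|_2\le C\big(\|\widehat\Gamma_{\cdot j}-\Gamma_{\cdot j}\|_2+\delta\big).
$$

Given $M$, the ratings $\widehat X_{il}Y_{ij}$ satisfy (A3). Their mean matrix has rank at most $d+r$ and entries in $[-1,1]$, and its column means form row $l$ of $\Gamma$. Both upper bounds follow from the bounds on $\Delta$.

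**Matching the lower bound.** Write
$$
\Phi_L=(\varepsilon^{2L})^{\frac L{L+1}}(n^{-1})^{\frac1{L+1}},\qquad
\Psi_L=(\varepsilon^{4L})^{\frac L{2L+1}}(N^{-1})^{\frac{L+1}{2L+1}}. \tag{S.12}
$$
For $L\ge K$, both are at most $1/N$. For $L<K$, the factor $c^L$ in (3.2) is bounded below. Hence the minimax risk is at least $c\mathcal R$. $\square$

### S5. Proofs of the Corollaries

For Corollary 4.1, apply Theorem 3.2 with $\gamma=1/2-s$, and put $y=1-2s$. The terms $1/N$ and $\varepsilon^2/p$ both have exponent $(1+y)/2$. The exponents of $\Phi_L$ and $\Psi_L$ are, respectively,
$$
\varphi_L=\frac{1+L^2y}{L+1},\qquad \psi_L=\frac{L+1+(4L^2+L+1)y}{4L+2}.
$$
We have $\varphi_1=(1+y)/2$ and $\varphi_2\ge\psi_1=1/3+y$. Moreover, $\psi_2\ge(3\psi_1+2\varphi_3)/5$. For $L\ge3$, we have $\psi_L\ge\varphi_3$, because both its intercept and its slope are larger.

The smallest exponent is therefore $\min\{\varphi_1,\psi_1,\min_{L\ge3}\varphi_L\}$. The first two cross at $y=1/3$, and $\psi_1$ crosses $\varphi_3$ at $y=1/15$. The remaining claims follow from
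$$
\varphi_{L+1}-\varphi_L=\frac{(L^2+3L+1)y-1}{(L+1)(L+2)} .
$$

For Corollary 4.2, note that $\Phi_1=O(1/N)$ is equivalent to $\varepsilon\theta=O(n^{-1/2})$. Likewise, $\Psi_1=O(1/N)$ is equivalent to $\varepsilon^4=O(1/N)$, that is, $\varepsilon\theta=O(\theta^{3/4}n^{-1/4})$. This proves necessity. Conversely, the first condition gives $\varepsilon^2/p=O(1/N)$. By (S.12), the second bounds $\Phi_L$ for $L\ge2$ and $\Psi_L$ for $L\ge1$ by $O(1/N)$, uniformly in $L$. $\square$
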